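# Latency, Throughput and Reliability of Statically Replicated Workflows: a Tight log\* Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing each processor by $k$ replicas protects a workflow against crashes, but every message must then be passed between two groups whose survivors are unknown. We study the cost of doing this statically, with no consensus and no failure detection. We use the one-port model with identical links. Packets are copied but never coded, the internal state of a task is never communicated, and external inputs are given to all replicas.

We show that every static schedule can be replicated with slowdown $O(\log^* k)$ so that it tolerates all failure patterns that spare a fixed fraction of each group, however long it runs. This is optimal in the worst case, already for a two-stage pipeline whose first stage is dealt round-robin and whose second stage keeps a state. For this pipeline, with $k$ first-stage groups and a fixed failure probability per processor, the best failure probability $\mathcal{FP}$ at period $P$ and latency $L$ satisfies
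$$\log(1/\mathcal{FP})=\Theta(k)\cdot 2^{-\Theta\left(\max(0,\ \log^*k-\log^*L)/P\right)},$$
provided that $k$, $P$ and $L/(\log^*k)^2$ exceed a constant.

**Keywords:** scheduling, replication, reliability, latency, throughput, one-port model.

## 1 Introduction

A workflow that runs for a long time on a large platform should expect to lose some of its processors. The classical remedy is to replace each processor by a *team* of $k$ processors that perform the same computations. If each processor fails with probability $f$, a whole team is lost with probability only $f^k$.

The price is paid in communications. Benoit, Rehn-Sonigo and Robert [3] studied this price for pipelines under the one-port model. In their scheme, a consensus protocol elects one survivor in each team, and this survivor sends $k$ successive copies of the result to the next team. Communication times are thus multiplied by $k$, and the consensus is not charged. They end their paper by asking how throughput, latency and reliability interact when such teams are combined with a second kind of replication, in which data sets are dealt round-robin to several processors.

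We ask how much of this price is necessary. We dispense with consensus altogether: all communications are fixed before the execution starts. Within the model of Section 2 (identical links, uncoded packets, no transfer of internal states, external inputs given to all replicas), we prove the following for every fixed $f$.

- Every static schedule on $m$ processors, for any task graph, can be replicated with failure probability at most $mf^{(1-\varepsilon)k}$, while its period and latency grow by a factor $O(\log^*k)$. Here $\varepsilon>0$ is any constant. If each packet is used at least $\lambda$ steps after it is sent, the factor is $O(1+\max(0,\log^*k-\log^*\lambda))$ (Theorem 1).
- When $\lambda$ is at least a constant times $\log^*k$, the non-constant part of this factor can be divided by $q+1$ by using $2^q$ times more processors (Theorem 2).
- Both results are optimal in the worst case, up to constant factors in the slowdown and in $q$. The lower bound holds for a two-stage pipeline that uses both kinds of replication, and for every static pattern of communications (Theorem 3). It yields the tri-criteria formula of the abstract, in the range stated there (Theorem 4).

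Section 2 defines the model, and Section 3 explains the difficulty on examples. Section 4 contains the results and their proofs. Section 5 discusses earlier work and open questions.

## 2 Framework and optimization problems

Logarithms are in base 2, and $\log^*x$ is the number of applications of $\log$ needed to bring $x$ down to at most $1$. We write
$$\rho(k,\lambda)=\max(0,\ \log^*k-\log^*\lambda).$$
The *density* of a subset is its size divided by the size of the ambient set.

### 2.1 Framework

The platform is a clique with identical links. Time is divided into steps, and a *packet* is the amount of data that a link carries in one step. Under the one-port model, a processor takes part in at most one transfer per step.

A *base schedule* describes the application on $m$ reliable processors, possibly of different speeds. Each processor runs a finite or infinite deterministic program, whose instruction $t$ occupies step $t$. An instruction may use the local memory, read external inputs and packets, and emit one packet to another processor. The pattern of emissions and readings is fixed in advance. Among the packets emitted at a given step, at most one is addressed to any given processor.

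The schedule has *slack* $\lambda$, a positive integer, if a packet emitted by instruction $s$ is read only by instructions of index at least $s+\lambda$.

Every static one-port schedule in discrete time is a base schedule with slack $1$. For pipelines, more slack can be bought with latency. Take a mapping into $p$ intervals of stages, each placed on its own processor or dealt round-robin to several. Delaying interval $j$ by $(j-1)(\lambda-1)$ steps gives slack $\lambda$, keeps the period, and adds $(p-1)(\lambda-1)$ steps to the latency.

### 2.2 The replication problem

Each processor is replaced by a team of replicas that are at least as fast. Teams are disjoint. A *faulty* processor crashes silently at an arbitrary time, and the other processors are *survivors*. Processors are faulty independently.

A replicated schedule is *static* if the step, sender, receiver and packet of every transfer are fixed in advance. A transfer has no effect if the sender does not hold the packet or if either end has crashed. Only the packets of the base schedule are transferred, and a processor keeps the packets that it receives or produces. The steps reserved for computing are also fixed.

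The replicated schedule has *slowdown* $\sigma$ if it is divided into *frames* of $\sigma$ steps, where frame $t$ plays the role of step $t$. The external inputs of instruction $t$ are given to the whole team at the start of frame $t$. A set of faulty processors is *tolerated* if, for all crash times and all $t$, each team has a survivor that has executed instruction $t$ by the end of frame $t$. Period and latency are then multiplied by at most $\sigma$. The failure probability $\mathcal{FP}$ is the probability that the set of faulty processors is not tolerated.

We do not charge for external inputs and outputs. With the single input processor of [3], reaching failure probability $f^{\Omega(k)}$ would require that processor to send $\Omega(k)$ copies of each data set, whatever happens afterwards.

### 2.3 The collector pipeline

The *collector pipeline* has two stages, each taking one step. Data set $j\ge0$ is released at the start of step $jP$, where $P$ is the period. The first stage is dealt round-robin to $\Delta$ teams, and team $j\bmod\Delta$ turns data set $j$ into a packet $x_j$. The second stage runs on one team of $k$ *collectors*. It keeps a state, so a collector can produce result $j$ only if it has received $x_0,\dots,x_j$.

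Given a latency $L$, an execution succeeds if, for every $j$, some surviving collector has produced result $j$ by the start of step $jP+L$. The tri-criteria problem is to minimize $\mathcal{FP}$ over static schedules, for given positive integers $P$ and $L$.

## 3 Motivating examples

Suppose that a fraction $\alpha$ of each team survives. If the survivors were known, each surviving sender could serve $\lceil1/\alpha\rceil$ receivers, and the slowdown would be constant. Without this knowledge, the obvious solution lets every sender serve every receiver, with slowdown $\Theta(k)$.

It is tempting to let each receiver listen to only a few senders. Consider the collector pipeline with $f=0.1$, $k=20$ and $\Delta=2000$. The probability that some team is entirely lost is about $2\cdot10^{-17}$. Now let each collector listen to two members of each first-stage team. It receives all packets with probability at most $0.99^{2000}$, so the execution succeeds with probability less than $4\cdot10^{-8}$. Each packet reaches almost all surviving collectors, but different packets miss different collectors, and one missing packet stops a collector for good.

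We can instead flood every packet inside the receiving team along an expander. After $O(\log k)$ steps it has reached one fixed large set of survivors. This costs a factor $\log k$ in both period and latency.

Our solution lets replicas fall behind and catch up. Recent packets are few, so each of them may miss a noticeable fraction of the team. Older packets are more numerous and must miss fewer replicas, but there is more time to deliver them. We therefore send each packet through several channels, each exponentially slower and more accurate than the previous one. About $\log^*k$ channels suffice. Each channel must, however, cost only a constant number of transfers per replica, and all channels must serve the same replicas.

## 4 Complexity results

### 4.1 Preliminary lemmas

We use the following standard fact. For every $\eta>0$ there is an integer $g_0$ such that, for every $b\ge1$, there is a $g_0$-regular bipartite multigraph with two sides of size $b$ in which all sets $X,Y$ on opposite sides satisfy
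$$\bigl|e(X,Y)-g_0|X||Y|/b\bigr|\le\eta g_0\sqrt{|X||Y|}.\tag{1}$$
Here $e(X,Y)$ counts the edges between $X$ and $Y$. This is the mixing lemma [12], applied to a power of an expander family with loops that exists in all sizes [5]. We call such a graph an *$\eta$-expander*. In it, any two opposite sets of density greater than $\eta$ are joined by an edge.

**Lemma 1.** *In a sequence $\theta_1,\dots,\theta_n$, call a pair $x<y$ a descent if $\theta_x\ge\theta_y$. Let $W$ be the sum of $1/(y-x)$ over all descents. There is a strictly increasing subsequence of length at least $ne^{-2W/n}$.*

*Proof.* Give the indices independent uniform priorities in $[0,1]$. An index $y\ne x$ *dominates* $x$ if it has the highest priority in the closed interval between $x$ and $y$. An index is *clean* if it forms no descent with an index that dominates it. If $x<x'$ are clean, comparing them with the index of highest priority in $[x,x']$ shows that $\theta_x<\theta_{x'}$.

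Fix $x$. The events "$x+t$ dominates $x$", for $t\ge1$, are record events. They are independent and have probabilities $1/(t+1)$. So no descent partner $x+t$ dominates $x$ with probability $\prod t/(t+1)\ge\exp(-\sum1/t)$, where $t$ ranges over these partners. The same holds on the left of $x$.

Given the priority of $x$, the left and right events are independent, and both conditional probabilities are nondecreasing in this priority. The two events are therefore positively correlated. Hence $x$ is clean with probability at least $e^{-W_x}$, where $W_x$ sums $1/|x-y|$ over all descent partners $y$ of $x$. Since $\sum_xW_x=2W$, convexity shows that the expected number of clean indices is at least $ne^{-2W/n}$. ∎

**Lemma 2.** *Let $0<\alpha\le1$ and $\ell\ge2$, and let $Q$ be a prime in $[\ell,2\ell]$. There is a digraph with $\ell$ layers of $Q^2$ nodes, whose arcs go from lower to higher layers and whose degree is bounded in terms of $\alpha$ alone, in which every set of density at least $\alpha$ contains a path with at least $\alpha\sqrt\ell/8$ nodes.*

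*Proof.* The nodes are the pairs $(x,\omega)$ with $1\le x\le\ell$ and $\omega\in\mathbb F_Q^2$. Let $H=\sum_{t\le\ell}1/t$ and $d=2^{16}/\alpha^3$. For $1\le t<\ell$, define
$$p_t=\min\Bigl(1,\frac1Q\Bigl\lceil\frac{dQ}{tH}\Bigr\rceil\Bigr),\qquad \Pi_t=\bigl\{(a,b)\in\mathbb F_Q^2:\ a+tb\in\{0,\dots,p_tQ-1\}\bigr\}.$$
Under the uniform measure $\mu$, the sets $\Pi_t$ are pairwise independent, $\mu(\Pi_t)=p_t$, and $\sum_tp_t\le d+1$.

Whenever $x+t\le\ell$, place an $(\alpha/32)$-expander from $\{x\}\times\Pi_t$ to $\{x+t\}\times\Pi_t$. Call $(x,\omega)$ *heavy* if $\omega$ lies in more than $2(d+1)/\alpha$ of the sets $\Pi_t$, and delete all arcs at heavy nodes. This bounds the degree. By Markov's inequality, heavy nodes have density at most $\alpha/2$.

Take a set of density at least $\alpha$, and let $S$ consist of its nodes that are not heavy. Call a layer *dense* if $S$ has density at least $\alpha/4$ in it. There are $n\ge\alpha\ell/4$ dense layers.

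For $v\in S$, let $\chi(v)$ be the largest number of nodes on a path in $S$ that ends at $v$. In a dense layer $x$, let $\theta_x$ be a median value of $\chi$. Let $U_x$ and $V_x$ be the nodes of $S$ in this layer with $\chi\ge\theta_x$ and $\chi\le\theta_x$ respectively. Viewed as subsets of $\mathbb F_Q^2$, both have measure at least $\alpha/8$.

For such a set $U$, call $t$ *bad* if $\mu(U\cap\Pi_t)<p_t\mu(U)/2$. A bad $t$ has $p_t<1$, hence $p_t\ge d/(tH)$. The centered indicators of the sets $\Pi_t$ are orthogonal, so Bessel's inequality gives
$$\mu(U)\ \ge\sum_{t\text{ bad}}\frac{(\mu(U\cap\Pi_t)-p_t\mu(U))^2}{p_t(1-p_t)}\ \ge\ \frac{\mu(U)^2}4\sum_{t\text{ bad}}p_t .$$
Thus $\sum_{t\text{ bad}}1/t\le32H/(\alpha d)$.

Let $x<y$ be dense layers. If $y-x$ is bad neither for $U_x$ nor for $V_y$, there is an arc from $U_x$ to $V_y$, and so $\theta_x<\theta_y$. Consequently
$$\sum_{x<y,\ \theta_x\ge\theta_y}\frac1{y-x}\le\frac{64\ell H}{\alpha d}.\tag{2}$$

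We apply Lemma 1 to the sequence of the $n$ medians. There, a descent $x<y$ has weight $1/u$, where $u$ is the difference between the ranks of $x$ and $y$ among the dense layers. By (2), the descents with $y-x\le32u/\alpha$ have total weight at most $\alpha\ell H/32$. For each $u$, the distances $y-x$ of all pairs with rank difference $u$ add up to at most $u\ell$, so at most $\alpha\ell/32$ of these pairs have $y-x>32u/\alpha$. The remaining descents therefore also have total weight at most $\alpha\ell H/32$.

Hence $W\le nH/4$. The medians take at least $ne^{-H/2}\ge\alpha\sqrt\ell/8$ distinct positive integer values, and the largest of them gives the required path. ∎

From now on, arcs are labeled by positive integers called *rounds*. We say that $u$ is an *ancestor* of $v$, or *reaches* $v$, within a set $S$ if there is a path from $u$ to $v$ in $S$ whose rounds strictly increase.

**Lemma 3.** *Let $0<\beta\le1$, let $j\ge1$ and $\ell\ge(64j/\beta)^2$ be integers, and let $N=\ell Q^2$ as in Lemma 2. On $N$ disjoint blocks of $b$ vertices there is a digraph with rounds in $\{1,\dots,\ell\}$, of degree bounded in terms of $\beta$ alone, with the following property. For every set $R$ of density at least $\beta$, there are a subset $R'\subseteq R$ of density at least $\beta^2/32$ and an injective map $\pi$ from the blocks that meet $R'$ to the blocks, such that every nonempty subset $X$ of $R'$ lying in one block $B$ has, within $R$, at least*
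$$\min(2^j|X|,\ \beta b/16)$$
*ancestors in $\pi(B)$.*

*Proof.* Identify the blocks with the nodes of the digraph of Lemma 2 for density $\beta/4$. Replace each arc by an $\eta$-expander with $\eta=\beta^2/32$, of degree $g_0$. The round of an arc is the layer of its head.

The set $R$ has density at least $\beta/2$ in at least $\beta N/2$ blocks. While $\beta N/4$ of these blocks remain, they contain a path with $2j$ blocks. So we find disjoint such paths that cover at least $\beta N/4$ blocks.

Consider one path $B_1,\dots,B_{2j}$. Let $C_1=R\cap B_1$, and let $C_{i+1}$ consist of the vertices of $R\cap B_{i+1}$ that receive at least $\beta g_0/8$ arcs from $C_i$. We claim that $|C_i|\ge\beta b/4$ for all $i$. Assume this for $i$, and let $Y$ be the set of vertices of $B_{i+1}$ that receive fewer than $\beta g_0/8$ arcs from $C_i$. By (1), $\beta|Y|/8\le\eta\sqrt{b|Y|}$. Thus $|Y|\le\beta b/4$, and the claim follows for $i+1$.

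Now let $X\subseteq C_{i+1}$ be nonempty, and let $Y$ be its set of in-neighbors in $C_i$. By (1),
$$\beta|X|/8\le|X||Y|/b+\eta\sqrt{|X||Y|}.$$
If $|Y|<\beta b/16$, this gives $|Y|\ge(\beta/(16\eta))^2|X|\ge2|X|$. In all cases $|Y|\ge\min(2|X|,\beta b/16)$.

Let $R'$ be the union, over all the paths, of the sets $C_i$ with $i>j$, and let $\pi(B_i)=B_{i-j}$. The density of $R'$ is at least $(\beta/8)(\beta/4)$. Applying the last inequality $j$ times gives the number of ancestors. ∎

A *network* on a team of $k$ members has $k$ additional vertices called *sources*. Its arcs end at members, and the arcs that leave sources have round $1$. Its *depth* is its largest round, and its *degree* is the largest number of arcs at a vertex. A packet is sent through the network by executing the rounds in order, with one transfer per arc. When we speak of reaching a member within $S$ from a source, only the members on the path have to be in $S$.

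**Lemma 4.** *For every $\alpha\in(0,1]$ there are constants $\gamma\in(0,1]$ and $g$ such that, for all $k\ge1$ and $h\ge2$, there is a network $\mathcal N(h)$ of degree at most $g$ and depth at most $g\log^2h$ with the following property. Every set $S$ of at least $\alpha k$ members contains a set $K$ of at least $\gamma k$ members, its core, such that every set of at least $\gamma k/2$ sources reaches within $S$ all but fewer than $k/h$ members of $K$.*

*Proof.* Let $\beta_1=\alpha/2$, $\beta_2=\beta_1^2/32$ and $\gamma=\beta_2^2/64$. If $k$ is below a constant depending on $\alpha$, join every source to every member and take $K=S$. Otherwise we may assume $h\le k$, because $\mathcal N(k)$ misses no member of its core.

Let $j=\max(j_0,\lceil\log h\rceil)$, $\ell=\lceil(64j/\beta_2)^2\rceil$ and $N=\ell Q^2\le4\ell^3$. Choose the constant $j_0$ so that $2^j\ge N$ always holds. Since $N=O(\log^6k)$ and $k$ is large, $N^2\le\alpha k/2$.

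Arrange $k'=N^2z$ members in an $N\times N$ array of cells of size $z=\lfloor k/N^2\rfloor$. Each row and each column has $b=Nz$ members. We have $k'\ge k/2$, and $S$ has density at least $\beta_1$ in the array. The network has three successive parts:

1. a $(\gamma/4)$-expander from the sources to the members;
2. the digraph of Lemma 3 for $\beta_1$, with the rows as blocks;
3. the digraph of Lemma 3 for $\beta_2$, with the columns as blocks.

Its degree is bounded, and its depth is at most $2\ell+1=O(\log^2h)$.

Apply Lemma 3 in the second part to the members of $S$ in the array, obtaining a set $S'$ of density at least $\beta_2$. Apply it in the third part to $S'$, obtaining $K$. Then $|K|\ge\beta_2^2k'/32\ge\gamma k$.

Let $X\subseteq K$ have at least $k/h$ members. Some column contains at least $b/h$ of them. Since $2^j\ge h$, the set $X$ has, in the third part, a set $Y\subseteq S'$ of at least $\beta_2b/16$ ancestors that lie in one column.

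Row $i$ contains $y_i\le z$ members of $Y$. In the second part, these have at least
$$\min(2^jy_i,\ \beta_1Nz/16)\ge\beta_1Ny_i/16$$
ancestors in the image of row $i$ under $\pi$. As $\pi$ is injective, $X$ has at least $\beta_1N|Y|/16\ge\beta_1\beta_2k'/256\ge\gamma k$ ancestors within $S$. Any $\gamma k/2$ sources have an arc to one of these ancestors, so they reach a member of $X$. The unreached part of $K$ therefore has fewer than $k/h$ members. ∎

The cores of different networks could be disjoint. We make them agree by appending one common small network to all of them.

**Lemma 5.** *Let $\alpha,\gamma,g$ be as in Lemma 4, let $k,\lambda\ge1$ be integers, and let $r=2\rho(k,\lambda)+5$. There are integers $2^{28}\le n_1<n_2<\cdots$ with $n_{i+1}\ge n_i^4$, and networks called channels $0,\dots,r$, with the following properties. Write $\iota(y)$ for the number of indices $i\in\{1,\dots,r\}$ with $n_i\le y$. Constants depend only on $\alpha$.*

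*(a) In each channel, sources have degree at most $g$ and members have degree at most $3g$. Channel $0$ has depth $O(r)$, and channel $i\ge1$ has depth at most $n_i$.*

*(b) If $\lambda$ is at least a constant times $r$, then $4n_1\le\lambda$.*

*(c) Suppose that at least $\alpha k$ members survive. Consider packets labeled by distinct integers $x\ge\lambda$, their ages. Suppose that the packet of age $x$ is sent through channel $\iota(x/4)$ from at least $\gamma k/2$ surviving sources that hold it. Then at least $\gamma k/2$ survivors receive all these packets.*

*Proof.* Let $h^*=C_0r$, $\ell^*=g\log^2h^*$, $A=(g+1)^{\ell^*}$ and $n^*=\lceil C_1\log^6h^*\rceil$. Choose $C_1$, depending only on $g$ and $\gamma$, so that every $n\ge n^*$ satisfies
$$n\ge2^{28},\qquad gn^{2/3}+\ell^*\le n,\qquad 4\bigl\lceil2^{n^{1/4}}\bigr\rceil A\,2^{-n^{1/3}}\le\frac{\gamma}{4h^*}.\tag{3}$$
This is possible because $n^{1/4}\le n^{1/3}/2$ for $n\ge2^{28}$, while $\log A=O(\log^2h^*)$. Then choose the constant $C_0\ge1$ so that $(r+4n^*)/h^*\le\gamma/4$ for every $r$. Both $\ell^*$ and $n^*$ are $O(r)$.

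Define
$$n_1=\max(n^*,\lfloor\lambda/4\rfloor),\qquad n_{i+1}=\bigl\lceil2^{n_i^{1/4}}\bigr\rceil,\qquad h_i=2^{n_i^{1/3}}.$$
Since $n_i\ge2^{28}$, we have $n_{i+1}\ge n_i^4$, and hence $n_{i+2}\ge2^{n_i}$. From $n_2\ge\lambda$ we get $\log^*n_{r-1}\ge\log^*\lambda+\rho(k,\lambda)+1>\log^*k$. So $n_{r-1}\ge k$ and $h_r\ge k$.

Channel $0$ is $\mathcal N(h^*)$. Channel $i\ge1$ is $\mathcal N(h_i)$ followed by $\mathcal N(h^*)$, where the members themselves act as the sources of $\mathcal N(h^*)$. Properties (a) and (b) follow from (3) and the definition of $n_1$.

For (c), let $S$ be the set of survivors. Let $K_0$ be its core in $\mathcal N(h^*)$, and $K_i$ its core in $\mathcal N(h_i)$. Let $K$ consist of the members of $K_0$ that are reached in $\mathcal N(h^*)$, within $S$, from each of the source sets $K_1,\dots,K_r$. By Lemma 4, $|K|\ge\gamma k-rk/h^*$. We count the members of $K$ that miss a packet.

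- Channel $0$ carries ages in $[\lambda,4n_1)$. There are none unless $n_1=n^*$, so there are at most $4n^*$. Each of these packets misses fewer than $k/h^*$ members of $K$.
- Channel $i$, for $1\le i<r$, carries at most $4n_{i+1}$ packets. In $\mathcal N(h_i)$, each misses fewer than $k/h_i$ members of $K_i$. Every member of $K$ is reached from $K_i$ in $\mathcal N(h^*)$, where one source reaches at most $A$ members. So each packet misses at most $Ak/h_i$ members of $K$. By (3), the total for this channel is at most $\gamma k/(4r)$.
- Channel $r$ misses no member of $K_r$, since $h_r\ge k$. Hence it misses no member of $K$.

At least $\gamma k-(r+4n^*)k/h^*-\gamma k/4\ge\gamma k/2$ members remain. ∎

### 4.2 Replication with nearly full reliability

**Theorem 1.** *For every $\alpha\in(0,1]$ there is a constant $C$ with the following property. Every base schedule with slack $\lambda$ has a static replication on teams of $k$ processors, with slowdown at most $C(1+\rho(k,\lambda))$, that tolerates every failure pattern leaving at least $\alpha k$ survivors in each team.*

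*In particular, fix $f,\varepsilon\in(0,1)$ and let every processor fail with probability at most $f$. Every base schedule on $m$ processors can then be replicated with slowdown $O(1+\log^*k)$ and $\mathcal{FP}\le mf^{(1-\varepsilon)k}$.*

Informally, Algorithm 1 sends every packet through all the channels of Lemma 5, and lets replicas compute at twice the pace of the base schedule.

Fix a receiving team. We call *packet $s$* the packet addressed to it by an instruction of index $s$, if there is one. *Playing position $z$* on a channel means executing, for every round $e$ of this channel, round $e$ for packet $z-e+1$. This uses each arc at most once. Once positions $s,\dots,s+n_i-1$ have been played in order on channel $i$, packet $s$ has been sent through that channel.

> **Algorithm 1.** Frame $t$, for every team. The sources of a packet are the members of the team that emits it.
>
> 1. Two computing steps. In each, a replica executes its next instruction if the index of that instruction is at most $t$ and it holds the packets to be read.
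> 2. Send packet $t$ through the whole of channel $0$.
> 3. For $i=1,\dots,r$, play position $t$ on channel $i$.

*Proof.* A set of transfers in which each processor occurs at most $D$ times can be executed in $2D$ steps, by greedy edge coloring. Each team emits at most one packet of index $t$ and receives at most one. So in one round of line 2, or one iteration of line 3, a processor occurs at most $4g$ times over all teams. A frame therefore takes $O(r)$ steps.

All replicas run the same deterministic program, so all copies of a packet are equal. Additional deliveries, including those made by a faulty processor before it crashes, can only help.

Call a replica *on time at $t$* if it has executed instruction $t$ by the end of line 1 of frame $t$. We prove by induction on $t$ that every team has at least $\gamma k/2$ survivors on time at $t$.

Consider the packets read by instructions $1,\dots,t$ of a team. Give packet $s$ the age $x=t-s\ge\lambda$. By induction, at least $\gamma k/2$ surviving sources held it when it entered the channels in frame $s$. Its passage through channel $\iota(x/4)$ is complete at the start of a frame of index at most $s+\max(1,x/4)$. By Lemma 5(c), at least $\gamma k/2$ survivors receive all these packets within these delays.

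For such a survivor, consider the timetable that executes each instruction $s'\le t$ in frame $\lceil(s'+t)/2\rceil$. It respects the order of the program, places at most two instructions in a frame, and places instruction $s'$ in a frame between $s'$ and $t$. If instruction $s'$ reads packet $s$, its frame is at least $s+\max(1,x/2)$, so the packet has arrived. The rule of line 1 is never behind a feasible timetable. Hence the survivor is on time at $t$.

Finally, a team has fewer than $\alpha k$ survivors with probability at most $(e/\alpha)^{\alpha k}f^{(1-\alpha)k}$. This is at most $f^{(1-\varepsilon)k}$ when $\alpha$ is small enough in terms of $f$ and $\varepsilon$. A union bound over the teams concludes the proof. ∎

### 4.3 Trading reliability for throughput

We now divide each team into *squads* that take turns at being on time.

**Theorem 2.** *For every $\alpha\in(0,1]$ there is a constant $C$ with the following property. Let $q\ge0$ be an integer and let $\lambda\ge C(1+\log^*k)$. Every base schedule with slack $\lambda$ has a static replication on teams of $2^q$ squads of $k$ processors, with slowdown at most*
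$$C\Bigl(1+\frac{\rho(k,\lambda)}{q+1}\Bigr),$$
*that tolerates every failure pattern leaving at least $\alpha k$ survivors in each squad.*

Informally, a squad has breaks of many different lengths. During a break it replays the recent past, and it uses the slow channels only when its next duty is far away.

Each squad has its own channels, given by Lemma 5. Let $\nu=\lceil r/(q+1)\rceil$. For $1\le a\le q$, let $B_a$ be the least power of two that is at least $n_{a\nu}$. These powers are distinct. Index the squads by words $w\in\{0,1\}^q$. Squad $w$ is *on duty* at an integer $y$ if
$$\lfloor y/B_a\rfloor\equiv w_a\pmod2\qquad(1\le a\le q).$$
Exactly one squad of each team is on duty in each frame. The *wait* of a squad in frame $y$ is the least $\tau\ge0$ such that it is on duty at $y+\tau$. The squads of a team have distinct waits.

The squads of a team also serve as the nodes $1,\dots,2^q$ of a fixed binary tree, in which node $c$ has depth $\lfloor\log c\rfloor$. The tree only stores packets.

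> **Algorithm 2.** Frame $y$, for every team.
>
> 1. Eight computing steps, with the rule of Algorithm 1.
> 2. The root receives packet $y$ from the squad on duty in the emitting team. Each node of depth $d\ge1$ receives packet $y-d$ from its parent. All these deliveries use the network $\mathcal N(2/\gamma)$.
> 3. Sort the squads by increasing wait. The $c$-th squad, with wait $\tau$, takes node $c$ as its sources. It plays in order the positive positions among $y-3\tau-3,\dots,y-3\tau$, on every channel $i\ge1$ with $\iota(\tau)\le i\le\iota(\tau)+\nu+1$.

*Proof.* Duties and waits depend only on $y$, so the schedule is static. Line 2 takes a constant number of steps. In line 3, each squad performs at most $4(\nu+2)$ plays and is the source of one squad. A frame thus takes $O(\nu)$ steps, as required.

We prove by induction on $t$ that in every team, the squad on duty at $t$ has at least $\gamma k/2$ survivors on time at $t$.

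Fix such a squad. Let packet $s$ be read by one of the instructions $1,\dots,t$, and put $x=t-s\ge\lambda$ and $i=\iota(x/4)$. By Lemma 5(b), $i\ge1$, so $n_i\le x/4$.

*The sources hold the packet.* By the induction hypothesis and Lemma 4, at least $\gamma k/2$ survivors of each node of depth $d$ hold packet $s$ after line 2 of frame $s+d$. Suppose that the squad plays position $s$ in frame $y$, with wait $\tau$ and rank $c$. Then $c\le\tau+1$, so node $c$ has depth at most $\tau$. Since $s+\tau\le y$, this node already holds the packet.

*The packet crosses channel $i$.* For each $z\in\{s,\dots,s+n_i-1\}$ we find a duty $T(z)\in[z,t]$ of the squad, nondecreasing in $z$, such that $\tau=\lfloor(T(z)-z)/4\rfloor$ satisfies:

- (i) the squad is off duty in the $\tau$ frames before $T(z)$;
- (ii) $\iota(\tau)\ge i-\nu-1$.

Let $a=\lfloor(i-1)/\nu\rfloor$, so that $0\le a\le q$ and $a\nu<i\le(a+1)\nu$. If $a=0$, let $T(z)$ be the first duty at or after $z$. Both conditions are then immediate.

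If $a\ge1$, let $B=B_a$. We have $B<2n_{a\nu}\le n_i$. Cut the integers into aligned blocks of length $B$, and call a duty *fresh* if it is the first duty of the squad in its block. Let $T(z)$ be the first fresh duty at or after $z+B$.

Every duty $t'\ge z+2B$ has a fresh duty in $(t'-B,t']$, so $T(z)\le t'$. In particular $T(z)\le t$, because $t-z\ge3n_i\ge2B$. It also follows that there is no duty in $[z+2B,T(z))$. Nor is there any duty in the block before that of $T(z)$, which has the wrong parity. So $T(z)$ is preceded by at least
$$\max(B,\ T(z)-z-2B)\ge(T(z)-z)/3$$
frames off duty, which proves (i). Moreover $\tau\ge B/4\ge n_{a\nu}/4$, so $\iota(\tau)\ge a\nu-1$, which proves (ii).

In both cases $\tau\le x/4$, so $\iota(\tau)\le i$. Together with (i) and (ii), this shows that position $z$ is played on channel $i$ in frame
$$T(z)-\lfloor(T(z)-z)/4\rfloor .$$
This frame is nondecreasing in $z$, so the positions are played in order. It is at most $t-\lfloor(t-z)/4\rfloor$. Since $t-z\ge3x/4$ and $x\ge32$, the passage is complete at the start of a frame of index at most $t-x/8$.

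*The squad catches up.* By Lemma 5(c), at least $\gamma k/2$ survivors receive all the required packets within these delays. For each of them, executing instruction $s'\le t$ in frame $t-\lfloor(t-s')/8\rfloor$ is a feasible timetable. As in Theorem 1, they are on time at $t$. ∎

### 4.4 A lower bound for all static schedules

The next theorem allows first-stage teams of any size and any number of additional processors acting as relays. The schedule need not be periodic.

**Theorem 3.** *For every $f\in(0,1)$ there is $\rho_0$ with the following property. Consider the collector pipeline with $\Delta$ first-stage teams and $k$ collectors, where every team member fails with probability $f$. If $\rho=\rho(\Delta,L)\ge\rho_0$, every static schedule with period $P$ and latency $L$ satisfies*
$$\mathcal{FP}\ge f^{5\xi k},\qquad\text{where }\xi=2^{-\rho/(128P)}.$$

Informally, a collector can trust its state only if it receives fresh copies of many packets at every time scale. Its single port allows this at only a small fraction of all instants.

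*Proof.* Since $\mathcal{FP}\ge f^k$, we may assume $P\le\rho$. Let all faulty processors crash at time $0$, and give $x_j$ for free to all survivors of its first-stage team at its release.

Let $b_0$ be the least power of two that is at least $\max(L,\rho)$. Put
$$b_i=2^{2^{2^{b_{i-1}}}},\qquad r=\lceil\rho/4\rceil .$$
For large $\rho$ we have $\log^*b_r\le\log^*L+\log^*\rho+1+3r<\log^*\Delta$. So the first $b_r$ data sets belong to distinct teams.

For $0\le i\le r$, cut the steps $0,\dots,b_rP-1$ into aligned *blocks of level $i$*, of length $b_iP$. These partitions are nested. A transfer of $x_j$ at a step $t'$ with $jP\le t'<b_rP$ has *level $i$* if the smallest block containing $jP$ and $t'$ has level $i$. A collector $v$ is *busy* in a block of level $i\ge1$ if at least $b_i/8$ transfers of level $i$ to $v$ are scheduled in this block. Let $X_v(t)$ be the number of blocks containing step $t$ in which $v$ is busy. None of these notions depends on the failures.

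*Choosing an instant.* The length of a busy block is at most $8P$ times the number of transfers to $v$ of its own level that it contains. Each transfer has one level, and $v$ receives at most one transfer per step. So the busy blocks contained in any block $I$ have total length at most $8P|I|$.

Choose $t$ uniformly. Given $t\in I$, Markov's inequality shows that $t$ lies in $16P$ or more busy blocks contained in $I$ with probability at most $1/2$. Reveal the blocks containing $t$ from the largest to the smallest, and apply this bound again each time the number of busy ones reaches a multiple of $16P$. We obtain $\Pr[X_v(t)\ge16Pu]\le2^{-u}$ for every integer $u\ge0$. Hence
$$\Pr[X_v(t)\ge r/2]\le2^{-\lfloor r/(32P)\rfloor}\le2\xi .$$

The events "$t$ lies in the second half of its block of level $i$", for $1\le i\le r$, are independent and have probability $1/2$. At least $r/2$ of them hold with probability at least $1/2$. We can therefore fix a step $t$ for which at least $r/2$ of them hold, and for which
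$$Z=\{v:\ X_v(t)\ge r/2\}$$
has at most $4\xi k$ members.

*Failures.* Let $E_v$ be the event that collector $v$ is faulty or lacks, at the start of step $t$, some packet $x_j$ with $jP+L\le t$. For $v\in Z$ we only use $\Pr[E_v]\ge f$.

Let $v\notin Z$. There is a block $I$, of some level $i\ge1$, such that $t$ lies in the second half of $I$ and $v$ is not busy in $I$. The $b_i/4$ data sets released in the first quarter of $I$ are all due by $t$, because $L\le b_iP/4$. For at least $b_i/8$ of them, no transfer of level $i$ goes to $v$. Such a packet $x_j$ can reach $v$ before $t$ only inside the block of level $i-1$ in which it is released. This block has $b_{i-1}P\le b_{i-1}^2$ steps.

Under the one-port model, the set of processors connected to $v$ by a chain of scheduled transfers at most doubles with each step back in time. So at most $2^{b_{i-1}^2}$ members of the first-stage team of $x_j$ can be the origin of the copy received by $v$. If they are all faulty, $E_v$ occurs. These events concern disjoint teams for different $j$, so they are independent. Thus
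$$1-\Pr[E_v]\le\exp\Bigl(-\frac{b_i}8f^{\,2^{b_{i-1}^2}}\Bigr)\le e^{-b_{i-1}}\le e^{-\rho},$$
when $\rho_0$ is large enough in terms of $f$. As $\xi\ge2^{-\rho/128}$, a large $\rho_0$ also ensures $1-e^{-\rho}\ge f^{\xi}$.

Because the schedule is static, each $E_v$ is an increasing event in the set of faulty processors. Harris's inequality [10] states that increasing events under a product measure are positively correlated. Therefore
$$\mathcal{FP}\ge\Pr\Bigl[\bigcap_vE_v\Bigr]\ge\prod_v\Pr[E_v]\ge f^{4\xi k}f^{\xi k}.\qquad∎$$

**Remark.** Take $\Delta=k$ and fix $\beta\in(0,1)$. By Theorem 3, $\mathcal{FP}\le f^{\beta k}$ forces $\log^*k\le\log^*L+O(P)$. Without replication, the collector pipeline has constant period and latency. Any static replication with this reliability therefore has slowdown $\Omega(\log^*k)$, and Theorem 1 is optimal.

### 4.5 The tri-criteria trade-off

**Theorem 4.** *For every $f\in(0,1)$ there are positive constants $c_0,c_1,c_2$ with the following property. Consider the collector pipeline with $k$ first-stage teams, where every team has $k$ members, each failing with probability $f$. Let $\mathcal{FP}^*$ be the least failure probability of a static schedule with period $P$ and latency $L$. If $k\ge c_0$, $P\ge c_0$ and $L\ge c_0(\log^*k)^2$, then*
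$$c_1k\,2^{-c_2\rho(k,L)/P}\ \le\ \log\frac1{\mathcal{FP}^*}\ \le\ c_2k\,2^{-c_1\rho(k,L)/P}.$$

*Proof.* Let $\rho=\rho(k,L)$. The right inequality follows from Theorem 3 if $\rho\ge\rho_0$, and from $\mathcal{FP}^*\ge f^k$ otherwise.

For the left inequality, choose $\alpha$ so that a squad of any size $k'$ has fewer than $\alpha k'$ survivors with probability at most $f^{k'/2}$. Let $C\ge1$ be the constant of Theorem 2 for this $\alpha$. Set
$$\lambda=\lfloor\sqrt L\rfloor,\qquad q=\lfloor2C\rho/P\rfloor,\qquad k'=\lfloor k/2^q\rfloor .$$
If $c_0$ is large enough, then $q\le\log^*k$, $\lambda\ge C(1+\log^*k)$ and $\rho(k',\lambda)\le\rho+1$. So Theorem 2 applies to squads of size $k'$, with frames of
$$\sigma=\Bigl\lfloor C\Bigl(1+\frac{\rho+1}{q+1}\Bigr)\Bigr\rfloor\le2C+\frac P2\le P$$
steps.

Let $P'=\lfloor P/\sigma\rfloor$. Take the base schedule in which $x_j$ is emitted by instruction $jP'+1$ and read by instruction $jP'+1+\lambda$. Replicate it, and pad the frames to at most $2\sigma$ steps each, so that each successive group of $P'$ frames lasts exactly $P$ steps. The period is $P$. The latency is at most $2\sigma(\lambda+1)=O(\sqrt L\log^*k)$, which is at most $L$ for large $c_0$.

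There are $(k+1)2^q$ squads, so $\mathcal{FP}\le(k+1)2^qf^{k'/2}$. As $q\le\log^*k$ and $k$ is large, $\log(1/\mathcal{FP})=\Omega(k2^{-q})$. This is the left inequality. ∎

## 5 Related work and conclusion

We have shown that, in the model of Section 2, static replication with failure probability exponentially small in $k$ has a worst-case slowdown of $\Theta(\log^*k)$. For the collector pipeline we have also determined, up to constants and in the range of Theorem 4, how the three criteria constrain one another.

The closest work is that of Benoit, Rehn-Sonigo and Robert [3], from which we take the one-port platform, the failure model and the two kinds of replication. Their scheme needs only one survivor per team, at the cost of a consensus and a factor $k$ on communications. Ours needs a small constant fraction of survivors, which changes $f^k$ into $f^{(1-\varepsilon)k}$. Static active replication of task graphs was studied by Girault, Kalla, Sighireanu and Sorel [9]. Benoit, Hakem and Robert [2] give one-port heuristics that reduce its quadratic number of messages. Hellings and Sadoghi [11] pass a value between two clusters with linearly many messages, but do not charge for communication inside a cluster.

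The use of expanders to keep many survivors connected goes back to Alon and Chung [1] and to Dwork, Peleg, Pippenger and Upfal [6]. It leads to the slowdown $O(\log k)$ of Section 3, which is the best bound for general static schedules that we know how to derive from earlier work. Repair at a hierarchy of time scales appears in the reliable cellular automata of Gács [8].

Lemmas 2 to 4 belong to the theory of depth-robust graphs and grates, started by Erdős, Graham and Szemerédi [7] and by Valiant [17]. Schnitger [15] built bounded-degree graphs that keep long paths, and linear-size graphs that keep many connected pairs, after a small constant fraction is deleted. Blocki, Cinkoske, Lee and Son [4] give explicit graphs of logarithmic degree that resist the deletion of almost all nodes. We needed bounded degree, small depth and the deletion of almost all nodes together, and so gave a direct construction. The idea of spreading arcs evenly over all length scales comes from these works. The random priorities of Lemma 1 are those of randomized search trees [16], and the exponential tail in Theorem 3 is obtained by the stopping argument of John and Nirenberg [13].

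Our constants are very large, and practical versions of the channels remain to be found. The lower bound relies on packets being copied and on states not being communicated. When a message is long enough to be cut into about $k$ coded pieces, information dispersal [14] gives constant slowdown. We do not know whether coding across different packets removes the factor $\log^*k$ for short messages. It would also be interesting to choose the mapping and the teams jointly when the links are heterogeneous.
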